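# A Necessary and Sufficient Sensitivity Rank Condition for Stable Partial Identifiability of Nonsmooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lexicographic sensitivity rank condition (L-SERC) was introduced by Stechlinski, Eisa and Abdelfattah as a sufficient test for partial identifiability of nonsmooth systems. We determine exactly what it detects, for lexicographically smooth right-hand sides and a bounded input. The test passes in a direction if and only if the sampled outputs determine the parameters, with Lipschitz stability, on sets of positive density in thin cones near that direction, with constants uniform over the cones. The density obtained is optimal, and the stability constant is polynomial in the conditioning of the test. These sets need not be connected, but under an orientation condition they can be taken to be solid truncated cones. We also prove a negative test: if a deficient rank is not exceeded almost everywhere nearby, for any sample times, then distinct nearby parameters give exactly the same output. The positive results are illustrated with a climate model.

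**Index Terms:** identifiability, observability, lexicographic derivatives, nonsmooth systems, sensitivity rank condition.

## I. Introduction

Before a model is fitted to data, one should know whether its output determines its parameters (identifiability) or its initial state (observability) [5], [14]. We study these questions for

$$
\dot x(t)=f(x(t),u(t),\theta),\quad x(t_0)=f_0(\theta),\qquad y(t)=h(x(t),u(t),\theta), \tag{1}
$$

on $[t_0,t_f]$. Here $x$, $u$ and $\theta$ range over open sets $D_x\subseteq\mathbb R^{n_x}$, $D_u\subseteq\mathbb R^{n_u}$ and $\Theta\subseteq\mathbb R^n$, and $y\in\mathbb R^{n_y}$. Observability is the case $f_0(\theta)=\theta$, so we speak only of identifiability.

For smooth systems, the sensitivity rank condition (SERC) asks that the sampled output sensitivities have rank $n$ [24]. This implies local identifiability, and it is also necessary where the rank is locally constant [21]. For Lipschitz maps, Clarke's inverse function theorem [8] and the rank theorem of Butler, Timourian and Viger [7] need rank information on the whole generalized Jacobian. Gowda's inverse function theorem [12] needs semismoothness and an index condition. Pang and Shen [20] study local observability of nonsmooth systems through directional derivatives.

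Stechlinski, Eisa and Abdelfattah [23] proposed a test that needs only one computable matrix. Their L-SERC matrix $\Upsilon_d$ consists of lexicographic sensitivities [18], [19] of the output at $\theta^*$ in a probing direction $d$. Their main result [23, Theorem III.8] states that $\operatorname{rank}\Upsilon_d=n$ implies *partial identifiability*: the output determines $\theta$ near $\theta^*$ within some connected set $V\ni\theta^*$. The test has since been extended to differential-algebraic equations [1].

That theorem leaves three matters open. First, its definition admits $V=\{\theta^*\}$. The intended set is the ray in the direction $d$, but Example III.6 shows that the output can fail to be injective on every initial segment of that ray. Second, there is no converse and no stability estimate. Third, there is no test for unidentifiability, which is asked for in [23, Section VI].

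In this paper we address all three, for lexicographically smooth right-hand sides and a bounded input.

1. Full rank of $\Upsilon_d$ is *equivalent* to Lipschitz-stable identifiability on $n$-dimensional sets of positive density in thin cones near $d$, with constants uniform over the cones (Theorem III.4).
2. The density is at least $(1-\delta)\sqrt{\det\Upsilon_d^{\mathsf T}\Upsilon_d}\,/J$ for any $\delta>0$, where $J$ bounds the same determinant expression at nearby points. This is optimal, and the stability constant is polynomial in $1/\delta$. The sets need not be connected, but an orientation condition yields whole truncated cones.
3. Suppose the rank is deficient and is not exceeded almost everywhere in a conic neighborhood of $d$, for any sample times. Then every unit null vector of $\Upsilon_d$ is a limit of directions joining parameters with identical outputs (Theorem IV.1).

The closest work in analysis is that of David [9] and Jones [16] on bi-Lipschitz pieces of Lipschitz maps, with the implicit function theorems of [3], [13]. David and Jones give a piece of some definite size. To reach the optimal density, we need a single piece whose image is almost everything. We construct it from the fact, due to Jerrard and Soner [15] and Ambrosio and Kirchheim [2], that signed fibers have bounded variation.

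Section II develops the approximation and inversion theory. Sections III and IV contain the positive and negative tests. Section V treats a climate model, and Section VI concludes.

## II. Taylor-like Approximation and Inversion of Nonsmooth Functions

Norms are Euclidean, $|S|$ is Lebesgue measure, and $C$ denotes constants depending only on $n$. The Jacobian of $F$ is $JF$, and $\operatorname{vol}A:=\sqrt{\det A^{\mathsf T}A}$.

Let $F$ be an $\mathbb R^m$-valued map that is Lipschitz near $x_0\in\mathbb R^n$. It is *lexicographically smooth* (L-smooth) at $x_0$ [19] if, for every matrix $M=[m_1\ \cdots\ m_k]$, the iterated directional derivatives

$$
F^{(0)}=F'(x_0;\cdot),\qquad F^{(j)}=[F^{(j-1)}]'(m_j;\cdot),\quad j=1,\dots,k,
$$

exist. They are positively homogeneous and inherit the Lipschitz constant of $F$. If $M$ has full row rank, then $F^{(k)}$ is linear [19], and its matrix is the *L-derivative* $J_{\rm L}F(x_0;M)$. It equals $JF(x_0)$ when $F$ is differentiable at $x_0$. We use $M=[d\ \ I_n]$, with $d$ normalized to unit length.

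We first describe the region that this derivative sees.

**Definition II.1.** For $\varepsilon_1,\dots,\varepsilon_{n+1}>0$, put

$$
c=d+\sum_{j=1}^n\varepsilon_1\cdots\varepsilon_j\,e_j,\qquad \rho=\varepsilon_1\cdots\varepsilon_{n+1}.
$$

The associated *probing cone* is $K=\{s(c+\rho w):s\ge0,\ \|w\|\le1\}$, and $K_r:=\{v\in K:\|v\|\le r\}$. A property holds *for all fine probing cones* if it holds for every sufficiently small $\varepsilon_{n+1}$, every $\varepsilon_n$ sufficiently small depending on $\varepsilon_{n+1}$, and so on down to $\varepsilon_1$.

Finitely many such properties hold simultaneously, and some cone has them all. We may therefore always assume $\|c-d\|+\rho\le\frac12$. Then $\frac12\le\|c+\rho w\|\le\frac32$ for $\|w\|\le 1$, and

$$
K_r\text{ is convex and contains the ball with center }rc/2\text{ and radius }\rho r/2. \tag{2}
$$

The expansion in [23, Corollary II.2] uses a matrix that varies with the increment. The next lemma uses one matrix on a whole cone, with an error that is small relative to the *width* of the cone.

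**Lemma II.2.** *Let $F$ be L-smooth at $x_0$, let $A=J_{\rm L}F(x_0;[d\ \ I_n])$, and let $\xi>0$. For all fine probing cones there are a matrix $\tilde A$ and $r>0$ such that $\|\tilde A-A\|\le\xi$ and*

$$
\|F(x_0+v)-F(x_0)-\tilde Av\|\le\xi\rho\|v\|\qquad(v\in K_r). \tag{3}
$$

**Proof.** Write $m_1=d$ and $m_{j+1}=e_j$. Put $z_{n+1}(w)=w$ and $z_j(w)=m_{j+1}+\varepsilon_{j+1}z_{j+1}(w)$, so that $z_0(w)=c+\rho w$. Define

$$
R_j(w)=\frac{F^{(j)}(z_j(w))-F^{(j)}(z_j(0))}{\varepsilon_{j+1}\cdots\varepsilon_{n+1}}\quad(0\le j\le n),\qquad R_{n+1}(w)=Aw.
$$

By the definition of $F^{(j+1)}$, we have $R_j\to R_{j+1}$ pointwise as $\varepsilon_{j+1}\to0$. These maps have a common Lipschitz constant, so the convergence is uniform on the unit ball. Hence, for all fine probing cones, $\|R_0(w)-Aw\|\le\xi/5$ whenever $\|w\|\le1$.

Taking $w=c/\|c\|$ and using homogeneity gives $\|F^{(0)}(c)-Ac\|\le\xi\|c\|/5$. Set

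$$
\tilde A=A+(F^{(0)}(c)-Ac)\,c^{\mathsf T}/\|c\|^2 .
$$

Then $\|\tilde A-A\|\le\xi/5$ and $\tilde Ac=F^{(0)}(c)$. Consequently

$$
\|F^{(0)}(c+\rho w)-\tilde A(c+\rho w)\|=\rho\|R_0(w)-\tilde Aw\|\le\tfrac25\xi\rho\le\tfrac45\xi\rho\|c+\rho w\|.
$$

By homogeneity, $\|F^{(0)}(v)-\tilde Av\|\le\frac45\xi\rho\|v\|$ on $K$. Finally, $F(x_0+v)-F(x_0)-F^{(0)}(v)=o(\|v\|)$ by [22, Theorem 3.1.2]. Choosing $r$ small gives (3). ∎

Estimate (3) does not control the derivative of the remainder, so $F$ may fold at every scale. The following theorem inverts it nonetheless.

**Theorem II.3.** *Let $0<\delta<1$, $\eta=\delta/(50n)$ and $L\ge1$. Let $Q\subset\mathbb R^n$ be a closed cube of side $\ell$, and let $H:Q\to\mathbb R^n$ be $L$-Lipschitz with $\|H(x)-x\|\le\eta\ell$. Put $Q^-=\{x\in Q:\operatorname{dist}(x,\partial Q)\ge4\eta\ell\}$.*

*(i) There is a compact $V\subset Q^-$ such that $|H(V)|\ge(1-\delta)|Q|$ and*

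$$
\|x-x'\|\le CL^{6n}\delta^{-9}\,\|H(x)-H(x')\|\qquad(x,x'\in V).
$$

*(ii) If $\det JH\ge b>0$ almost everywhere, then $\|x-x'\|\le(2L)^{n-1}b^{-1}\|H(x)-H(x')\|$ on all of $Q^-$.*

**Proof.** See Appendix A. ∎

Part (ii) is a version of the classical principle that degree one and a positive Jacobian force invertibility [4].

## III. An Exact Nonsmooth Sensitivity Rank Condition

**Assumption III.1.** The functions $f$, $f_0$ and $h$ are L-smooth on their domains. The reference input $u^*$ is measurable and takes values in a compact subset of $D_u$. System (1) has a solution on $[t_0,t_f]$ for $(u^*,\theta^*)$.

By Gronwall's inequality, there is a closed ball $\Omega$ centered at $\theta^*$ on which the maps $y_t:\theta\mapsto y(t;u^*,\theta)$ are defined, bounded and Lipschitz, uniformly in $t$. They are L-smooth in the interior of $\Omega$, by the theorem of Khan and Barton on ODE solutions [18, Theorem 4.2] and the chain rule; see [23, proof of Theorem III.8].

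Fix sample times $t_0,\dots,t_N$ and define

$$
F=(y_{t_0},\dots,y_{t_N}),\qquad \Upsilon_d=J_{\rm L}F(\theta^*;[d\ \ I_n]),\qquad \Upsilon(\theta)=JF(\theta).
$$

The matrix $\Upsilon_d$ is the L-SERC matrix of [23], computed by integrating one sensitivity system. The matrix $\Upsilon(\theta)$ exists almost everywhere, and where it exists it equals every L-SERC matrix at $\theta$. Let $L$ be a Lipschitz constant of $F$ on $\Omega$, and let $\sigma=\min_{\|e\|=1}\|\Upsilon_de\|$.

Recall that (1) is *structurally identifiable at $\theta^*$* if distinct parameters in some neighborhood of $\theta^*$ have distinct outputs on $[t_0,t_f]$. We now give a quantitative form of partial identifiability.

**Definition III.2.** A compact set $V\subset\Omega$ is *$\lambda$-stable* if

$$
\|\theta-\theta'\|\le\lambda\|F(\theta)-F(\theta')\|\qquad(\theta,\theta'\in V).
$$

Its *lower* and *upper densities* in a probing cone $K$ are the lower and upper limits of $|V\cap(\theta^*+K_s)|/|K_s|$ as $s\to0$.

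**Definition III.3.** System (1) is *stably partially identifiable* at $\theta^*$ in the direction $d$ if there are $\lambda,\alpha>0$ with the following property. For all fine probing cones $K$, some $\lambda$-stable set $V$ with $\theta^*\in V\subset\theta^*+K$ has lower density at least $\alpha$ in $K$.

**Theorem III.4.** *Let Assumption III.1 hold. System (1) is stably partially identifiable at $\theta^*$ in the direction $d$ if and only if $\operatorname{rank}\Upsilon_d=n$. More precisely, the following hold for every $0<\delta<1$.*

*(a) Suppose $\sigma>0$, and put $\lambda=C\sigma^{-1}(L/\sigma)^{6n}\delta^{-9}$. For all fine probing cones $K$ there are $r>0$ and a $\lambda$-stable set $V$ with $\theta^*\in V\subset\theta^*+K_r$ such that*

$$
\int_{V\cap(\theta^*+K_s)}\operatorname{vol}\Upsilon(\theta)\,d\theta\ \ge\ (1-\delta)\,\operatorname{vol}(\Upsilon_d)\,|K_s|\qquad(0<s\le r). \tag{4}
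$$

*Hence $V$ has lower density at least*

$$
(1-\delta)\frac{\operatorname{vol}\Upsilon_d}{J_K}\ \ge\ (1-\delta)\Big(\frac\sigma L\Big)^n,\qquad J_K:=\operatorname*{ess\,limsup}_{K\ni v\to0}\ \operatorname{vol}\Upsilon(\theta^*+v). \tag{5}
$$

*(b) Suppose $\lambda>0$ and $\lambda\sigma<1$. For all fine probing cones $K$, every $\lambda$-stable set has upper density at most $\delta$ in $K$.*

*(c) Suppose there is $b>0$ such that, for all fine probing cones $K$, we have $\det(\Upsilon_d^{\mathsf T}\Upsilon(\theta^*+v))\ge b$ for almost every small $v\in K$. Then there is $\lambda$ such that, for all fine probing cones, the whole set $\theta^*+K_r$ is $\lambda$-stable for some $r>0$.*

**Proof.** The equivalence follows from (a) and (b), since rank deficiency means $\sigma=0$.

*Part (a).* Put $\delta'=\delta/3$, $\eta=\delta'/(50n)$ and $\kappa=\delta/(6n)$. Apply Lemma II.2 with $\xi$ so small that $2\xi/\sigma\le\eta\kappa/(4\sqrt n)$ and $\operatorname{vol}\tilde A\ge(1-\delta')\operatorname{vol}\Upsilon_d$. Then $\xi\le\sigma/2$, so the left inverse $\tilde A^+=(\tilde A^{\mathsf T}\tilde A)^{-1}\tilde A^{\mathsf T}$ has norm at most $2/\sigma$. The map

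$$
H(v)=\tilde A^+\big(F(\theta^*+v)-F(\theta^*)\big) \tag{6}
$$

is $(2L/\sigma)$-Lipschitz on $K_r$, and

$$
\|H(v)-v\|\le\frac{\eta\kappa}{4\sqrt n}\,\rho\|v\|\qquad(v\in K_r). \tag{7}
$$

Consider the maximal closed dyadic cubes $Q$ with $\operatorname{diam}Q\le\kappa\rho\operatorname{dist}(0,Q)$. They cover $\mathbb R^n\setminus\{0\}$ and have disjoint interiors. The parent of such a cube violates the inequality. For $v\in Q$, this gives $2\operatorname{diam}Q>\kappa\rho(\|v\|-2\operatorname{diam}Q)$, and so

$$
\kappa\rho\|v\|\le4\sqrt n\,\ell_Q,
$$

where $\ell_Q$ is the side of $Q$. In particular, the family is locally finite away from $0$.

By (7), $\|H(v)-v\|\le\eta\ell_Q$ on each cube $Q\subset K_r$ of the family. Let $V_Q\subset Q^-$ be the set given by Theorem II.3(i) with $\delta'$. Define the compact set

$$
V_0=\{0\}\cup\bigcup_{Q\subset K_r}V_Q,\qquad V=\theta^*+V_0 .
$$

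We check stability. Pairs within one cube are covered by Theorem II.3(i). If $v\in V_Q$ and $v'\in V_{Q'}$ with $Q\ne Q'$, then $\|v-v'\|\ge4\eta\max(\ell_Q,\ell_{Q'})$. Therefore

$$
\|H(v)-H(v')\|\ge\|v-v'\|-\eta(\ell_Q+\ell_{Q'})\ge\tfrac12\|v-v'\|.
$$

The lower bound $\frac12\|v-v'\|$ also holds for $v'=0$, by (7). Since $\|\tilde A^+\|\le2/\sigma$, the set $V$ is $\lambda$-stable.

Now let $s\le r$. Shrink $K_s$ by the factor $1-2\kappa$ about the center of the ball in (2). By convexity, the closed ball of radius $\kappa\rho s$ about any point of the shrunken set lies in $K_s$. So does any cube of the family containing that point. The cubes contained in $K_s$ therefore have total volume at least $(1-2\kappa)^n|K_s|\ge(1-\delta')|K_s|$.

The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$
|\det JH(v)|=\frac{|\det(\tilde A^{\mathsf T}\Upsilon(\theta^*+v))|}{(\operatorname{vol}\tilde A)^2}\le\frac{\operatorname{vol}\Upsilon(\theta^*+v)}{\operatorname{vol}\tilde A}.
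$$

By the area formula, $\int_{V_Q}|\det JH|\ge|H(V_Q)|\ge(1-\delta')|Q|$. Summing over $Q\subset K_s$ proves (4), because $(1-\delta')^3\ge1-\delta$. Then (5) follows, using $\operatorname{vol}\Upsilon_d\ge\sigma^n$ and $J_K\le L^n$.

*Part (b).* Choose a unit vector $e$ with $\|\Upsilon_de\|=\sigma$, and put $\Gamma=4\lambda/(1-\lambda\sigma)$. Apply Lemma II.2 with $\xi=\delta/(2^{n+2}\Gamma)$, so that $\lambda\xi\le(1-\lambda\sigma)/2$.

Let $V$ be $\lambda$-stable, let $s\le r$, and put $S=(V-\theta^*)\cap K_s$. If $v,v'\in S$ differ by a multiple of $e$, then (3) gives

$$
\|v-v'\|\le\lambda(\sigma+\xi)\|v-v'\|+2\lambda\xi\rho s .
$$

Thus $\|v-v'\|\le\Gamma\xi\rho s$. The translates $S+2j\Gamma\xi\rho s\,e$, for integers $0\le j\le1/(4\Gamma\xi)$, are therefore pairwise disjoint. They lie within distance $\rho s/2$ of $K_s$, and hence in a translate of $2K_s$ by (2). There are at least $1/(4\Gamma\xi)$ of them, so

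$$
|S|\le2^{n+2}\Gamma\xi\,|K_s|=\delta|K_s|.
$$

*Part (c).* The hypothesis implies $\sigma>0$. Let $K'$ be obtained from $K$ by doubling $\varepsilon_{n+1}$, which keeps $c$ and doubles $\rho$. A property of all fine probing cones holds for $K'$ for all fine $K$.

Put $\eta=1/(100n)$, apply Lemma II.2 to $K'$, and define $H$ by (6). For small $\xi$ and $r$ we have, on $K'_{2r}$,

$$
\|H(v)-v\|\le\frac{\eta\rho\|v\|}{4\sqrt n},\qquad \det JH\ge\frac{b}{2(\operatorname{vol}\Upsilon_d)^2}\quad\text{a.e.}
$$

The second inequality uses $\|\Upsilon(\theta)\|\le L$ and continuity of the determinant.

Take distinct $v,v'\in K_r$ with $\|v'\|\le\|v\|$. The cube $Q$ with center $v$ and side $\ell=\rho\|v\|/(2\sqrt n)$ lies in $K'_{2r}$. On $Q$, and at $v'$, the map $H$ moves points by at most $\eta\ell$. If $\|v-v'\|\le\ell/4$, both points lie in $Q^-$, and Theorem II.3(ii) applies with $\delta=\frac12$. Otherwise

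$$
\|H(v)-H(v')\|\ge\|v-v'\|-2\eta\ell\ge\tfrac12\|v-v'\|.
$$

In both cases the resulting stability constant does not depend on the cone. ∎

**Remark III.5.**

- The proof uses only that $F$ is L-smooth at $\theta^*$. It therefore covers unbounded inputs, and the differential-algebraic systems of [1], whenever the sampled output map has this property.
- By Kirszbraun's theorem, the inverse of $F|_V$ extends to a $\lambda$-Lipschitz estimator. For every $\theta\in V$, a measurement error of size $\epsilon$ then causes a parameter error of at most $\lambda\epsilon$.
- Every value of the rank has an exact meaning. Append to the output the parameters with indices outside a set $I$. By the theorem, the new system is stably partially identifiable in the direction $d$ exactly when the columns of $\Upsilon_d$ indexed by $I$ are independent. Hence $n-\operatorname{rank}\Upsilon_d$ is the least number of parameters that must be measured separately.

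The next example shows that the first bound in (5) is optimal, and that connectedness cannot be required in general.

**Example III.6.** Fix $0<q<1$. Let $g:(-1,1)\to\mathbb R$ be odd and continuous. On each interval $[\frac1{k+1},\frac1k]$, let it have slope $1$ on the first fraction $q$ and slope $0$ on the rest. Then $g(1/k)=q/k$ and $|g(s)-qs|\le2s^2$, so $g'(0)=q$. A Lipschitz function of one variable with one-sided derivatives everywhere is L-smooth, so $g$ is L-smooth. Consider

$$
\dot x=(g(\theta_1),\theta_2,\dots,\theta_n),\qquad x(0)=0,\qquad y=x,
$$

with $\theta^*=0$ and sample times $0$ and $1$. For every $d$ we have $\operatorname{vol}\Upsilon_d=q$, while $\operatorname{vol}\Upsilon(\theta)=g'(\theta_1)\in\{0,1\}$ almost everywhere. Theorem III.4(a) gives lower density at least $(1-\delta)q$.

Conversely, let $V$ be any measurable set on which the output determines $\theta$. By Fubini's theorem, $V$ meets each slab where $g'(\theta_1)=0$ in a null set. Hence

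$$
\frac{|V\cap K_s|}{|K_s|}\le\frac1{|K_1|}\int_{K_1}g'(s\theta_1)\,d\theta\ \longrightarrow\ q\qquad(s\to0).
$$

The limit holds because $g(s\,\cdot)/s$ converges uniformly to a linear function of slope $q$, and its derivative is bounded. So no such set has upper density above $q$, even without a stability requirement.

The flat intervals of $g$ accumulate at $0$ from both sides. The output is thus injective on no segment $\{\alpha e_1:0\le\alpha\le r\}$, although the test passes for $d=e_1$. For $n=1$, the only connected set satisfying the definition in [23] is $\{\theta^*\}$.

One can also take for $g$ a differentiable, nowhere monotone function with bounded derivative [17]. The test then passes wherever $g'(\theta_1)\ne0$, but the output is injective on no open set.

## IV. Building a Negative L-SERC Test

A failed test excludes stable partial identifiability in the probed direction. It does not by itself exclude structural identifiability, as the example $y=\max(\theta^3,\theta^5)$ of [23] shows. In that example the rank rises next to $\theta^*$. We prove that a false negative always involves such a rise.

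Say that the *sensitivity rank is at most $n_r$* on an open set $U\subset\Omega$ if, for every finite set of sample times, $\operatorname{rank}\Upsilon(\theta)\le n_r$ for almost every $\theta\in U$. Call two parameters *indistinguishable* if their outputs agree at every $t\in[t_0,t_f]$.

**Theorem IV.1.** *Let Assumption III.1 hold, and let $n_r=\operatorname{rank}\Upsilon_d<n$.*

*(a) Suppose that, for some $r_0>0$, the sensitivity rank is at most $n_r$ on*

$$
U=\big\{\theta^*+v:\ 0<\|v\|<r_0,\ \big\|v/\|v\|-d\big\|<r_0\big\}.
$$

*Then for every unit vector $e\in\ker\Upsilon_d$ there are indistinguishable pairs $\theta_j\ne\theta_j'$ such that $\theta_j,\theta'_j\to\theta^*$ and $(\theta_j'-\theta_j)/\|\theta_j'-\theta_j\|\to e$. In particular, (1) is not structurally identifiable at $\theta^*$.*

*(b) Suppose that $F$ is differentiable at $\theta^*$ and that the sensitivity rank is at most $n_r$ on a neighborhood of $\theta^*$. Then for every small $w\in\ker\Upsilon_d$ there is $z(w)\perp\ker\Upsilon_d$, with $z(w)=o(\|w\|)$, such that $\theta^*+w+z(w)$ is indistinguishable from $\theta^*$.*

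Put $W=(\ker\Upsilon_d)^\perp$, and let $P$ be the Moore–Penrose inverse of $\Upsilon_d$. Then $P$ maps into $W$, and $P\Upsilon_d$ is the orthogonal projection onto $W$. Both parts of the theorem rest on the following lemma.

**Lemma IV.2.** *Let the sensitivity rank be at most $n_r=\dim W$ on an open set $U\subset\Omega$. Given $\theta_0,w\in\mathbb R^n$ and $a>0$, define on $D=\{z\in W:\|z\|\le a\}\times[0,1]$ the maps*

$$
\vartheta(z,s)=\theta_0+z+sw,\qquad G(z,s)=P\big(F(\vartheta(z,s))-F(\theta_0)\big).
$$

*Suppose $\vartheta(D)\subset U$ and $\|G(z,s)-z\|<a$ on $D$. Then there are $z,z'$ with $G(z,0)=G(z',1)=0$ such that $\vartheta(z,0)$ and $\vartheta(z',1)$ are indistinguishable.*

**Proof.** Since $C(\Omega;\mathbb R^{n_y})$ is separable, there are times $\tau_1,\tau_2,\dots$, including the sample times, such that $\{y_{\tau_j}\}$ is dense in $\{y_t:t\in[t_0,t_f]\}$. The map

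$$
Z(\theta)=(2^{-j}y_{\tau_j}(\theta))_{j\ge1}\in\ell^2
$$

is Lipschitz. Moreover, $Z(\theta)=Z(\theta')$ exactly when $\theta$ and $\theta'$ are indistinguishable.

Let $S=\{Z(\vartheta(z,0)):G(z,0)=0\}$. This set is compact and nonempty. Put $\phi(\theta)=\operatorname{dist}(Z(\theta),S)$. Suppose the conclusion fails. By compactness, there is $\beta>0$ such that $\phi(\vartheta(z',1))>\beta$ whenever $G(z',1)=0$. Define

$$
\Psi(\theta)=\big(P(F(\theta)-F(\theta_0)),\ \phi(\theta)-\beta\big)\in W\times\mathbb R .
$$

We claim that $\Psi\circ\vartheta$ has Brouwer degree one at $0$. First deform its last component linearly to $s-\frac12$. No zero occurs on $\partial D$, for the following reasons.

- Where $\|z\|=a$, we have $G\neq0$.
- Where $s=0$ and $G=0$, both last components are negative.
- Where $s=1$ and $G=0$, both last components are positive.

Next deform $G$ linearly to $z$. Again no zero occurs on $\partial D$, since $\|G-z\|<a$. The final map $(z,s-\frac12)$ has degree one, which proves the claim. By stability of the degree, $\Psi(\vartheta(D)+b)$ contains a neighborhood of $0$ for every small $b\in\mathbb R^n$.

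On the other hand, at almost every $\theta\in U$ the map $\Psi$ and all the $y_{\tau_j}$ are differentiable, and the matrices $Jy_{\tau_j}(\theta)$ have a common kernel of dimension at least $n-n_r$. By dominated convergence, $Z$ has zero directional derivative along this kernel. The same holds for $\Psi$, which is a Lipschitz function of $Z$. Hence $\operatorname{rank}J\Psi\le n_r$ almost everywhere in $U$.

By Fubini's theorem, for almost every small $b$ this rank bound holds at $\vartheta(z,s)+b$ for almost every $(z,s)\in D$. Since $D$ has dimension $n_r+1$, the area formula shows that $\Psi(\vartheta(D)+b)$ is a null set in $W\times\mathbb R$. This is a contradiction. ∎

**Proof of Theorem IV.1.** For (a), fix $0<\gamma<1$ and choose $\xi>0$ with $10\|P\|\xi<\gamma$. Take a probing cone that satisfies Lemma II.2 and whose unit vectors lie at distance less than $r_0$ from $d$. For small $\alpha>0$, put

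$$
\theta_0=\theta^*+\alpha c,\qquad \ell=\alpha\rho/2,\qquad w=\ell e,\qquad a=\gamma\ell .
$$

Then $\|z+sw\|\le2\ell=\alpha\rho$ on $D$, so $\vartheta(D)\subset U\cap(\theta^*+K_{2\alpha})$. Applying (3) at $\vartheta(z,s)$ and at $\theta_0$ gives

$$
\|F(\vartheta(z,s))-F(\theta_0)-\Upsilon_d(z+sw)\|\le2\xi\ell+4\xi\rho\alpha=10\xi\ell .
$$

Thus $\|G-z\|<a$ on $D$. Lemma IV.2 yields an indistinguishable pair with difference $\ell e+z'-z$, where $z'-z\perp e$ and $\|z'-z\|\le2\gamma\ell$. Letting $\gamma$ and $\alpha$ tend to zero proves (a).

For (b), take $\theta_0=\theta^*$ and $a=\|w\|$, with $w\ne0$. Differentiability gives $G(z,s)=z+o(\|z\|+s\|w\|)$, so the lemma applies for small $w$. The same estimate shows that $G(z,0)=0$ forces $z=0$, and that $G(z',1)=0$ forces $z'=o(\|w\|)$. Take $z(w)=z'$. ∎

Part (b) extends the necessity half of Rothenberg's criterion [21] to outputs that are only Lipschitz in the parameters. Unlike [7], it assumes nothing about convex combinations of limiting Jacobians.

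**Corollary IV.3.** *Let Assumption III.1 hold, and let $U\subset\Omega$ be open. Suppose that, for every finite set of sample times, the L-SERC test fails at almost every point of $U$. Then (1) is not structurally identifiable at any point of the closure of $U$.*

**Proof.** In any open ball in $U$, let $n_r<n$ be the largest rank of $\Upsilon(\theta)$ attained on a set of positive measure, over all finite sets of sample times. Apply Theorem IV.1(b) at a point where that rank is attained. Thus every ball in $U$ contains distinct indistinguishable parameters. ∎

For one fixed set of samples, the corresponding non-injectivity of $F$ also follows from the area formula and classical dimension theory. Theorem IV.1 adds the directions of the indistinguishable pairs, which are the zero singular directions probed by the algorithm of [23].

## V. Application: Stommel-Box Climate Model

We consider observability of the unforced nonsmooth Stommel-box model [6], [23],

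$$
\dot T=p_1-T-T|T-V|,\qquad \dot V=p_2-p_3V-V|T-V|,\qquad y=g(T).
$$

Here $T$ is temperature, $V$ is salinity, and $\theta=(T(0),V(0))$. Let $p_1>0$ and $p_2=p_1p_3$. Then $\theta^*=(p_1,p_1)$ is an equilibrium lying on the kink $T=V$. The sensor $g$ is any $1$-Lipschitz function with one-sided derivatives everywhere and right derivative $q>0$ at $p_1$. It may have infinitely many dead bands.

Take $d=(1,0)$. The smooth branch $T\ge V$ of the vector field has Jacobian

$$
B=\begin{bmatrix}-1-p_1&p_1\\-p_1&p_1-p_3\end{bmatrix}
$$

at $\theta^*$. Sample at times $0$ and $t_1$. Choose $t_1$ so small that $X(t)=e^{tB}d$ satisfies $X_1>\max(X_2,0)$ on $[0,t_1]$, and that $b_{12}:=(e^{t_1B})_{12}=p_1t_1+O(t_1^2)$ is positive.

For small $v$ with direction near $d$, the trajectory from $\theta^*+v$ stays in $\{T>\max(V,p_1)\}$ up to time $t_1$. For these $v$, the map $v\mapsto(T(0),T(t_1))$ agrees with a local $C^1$ diffeomorphism, whose Jacobian $R$ at $0$ has determinant $b_{12}$. It follows that

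$$
\Upsilon_d=qR,\qquad \operatorname{vol}\Upsilon_d=q^2b_{12},\qquad J_K\le b_{12}
$$

for all fine probing cones. By Theorem III.4(a), two samples determine the initial state stably on a set of lower density at least $(1-\delta)q^2$, however the dead bands are arranged.

For the sensor $g(T)=\max(T,T_{\min})$ of [23], with $T_{\min}\le p_1$, we have $\Upsilon(\theta^*+v)\to R=\Upsilon_d$ within these cones. Part (c) then gives whole truncated cones.

A full neighborhood cannot be obtained in general. If $p_3=1$, the difference $E=T-V$ satisfies $\dot E=-E-E|E|$, while $\dot T=p_1-T-T|E|$. Changing the sign of $E(0)$ leaves the output unchanged.

## VI. Concluding Remarks

For L-smooth systems with a bounded input, the L-SERC test in a direction is equivalent to stable partial identifiability in that direction, and the density it guarantees is optimal. Under an almost-everywhere bound on nearby ranks, a failed test proves that the system is not structurally identifiable.

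Some limitations remain. The cone parameters and the radius $r$ are not explicit, since L-smoothness carries no rate. We do not claim that the exponents in the stability constant are optimal. The negative test requires information on an open set and for all sample times, so reducing it to a finite computation would need further structure in the model.

## Appendix A. Proof of Theorem II.3

By scaling, assume $\ell=1$. Let $\pi$ be the nearest-point projection onto $Q$, and extend $H$ to $\mathbb R^n$ by $x\mapsto x-\pi x+H(\pi x)$. The extension, still called $H$, is $2L$-Lipschitz and moves every point by at most $\eta$.

**Step 1: Signed fibers.** By Rademacher's theorem and the area formula [10], for almost every $y$ the fiber $H^{-1}(y)$ is finite, and $JH$ exists and is nonsingular at each of its points. For these $y$, put

$$
\mu_y(\varphi)=\sum_{x\in H^{-1}(y)}\operatorname{sgn}\det JH(x)\,\varphi(x).
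$$

The linear homotopy to the identity shows that $H$ has degree one. Hence $\mu_y(1)=1$ [11].

Let $\varphi$ be Lipschitz, and put $u_\varphi(y)=\mu_y(\varphi)$. For $\psi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$,

$$
\int u_\varphi\operatorname{div}\psi\,dy=\int\varphi\,(\operatorname{div}\psi)(H)\det JH\,dx=-\int\nabla\varphi\cdot\operatorname{adj}(JH)\,\psi(H)\,dx .
$$

The first equality is the area formula. The second is Piola's identity for smooth $H$, and it passes to Lipschitz $H$ by mollification. Thus $u_\varphi$ has locally bounded variation, with

$$
|Du_\varphi|\le(2L)^{n-1}\operatorname{Lip}(\varphi)\,\nu,\qquad \nu(S):=|H^{-1}(S)|. \tag{8}
$$

Put $M(y)=\sup_{0<s\le2\sqrt n}s^{-n}\nu(B(y,s))$. We use the standard pointwise estimate for functions of bounded variation, obtained by summing Poincaré's inequality over dyadic balls (see [2, Section 7]). With (8), it gives, for $y,y'\in Q$ outside a null set,

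$$
|u_\varphi(y)-u_\varphi(y')|\le CL^{n-1}\operatorname{Lip}(\varphi)\,(M(y)+M(y'))\,\|y-y'\| .
$$

One null set serves for all $\varphi$. Indeed, the fibers are finite, and a countable family of $1$-Lipschitz functions is dense under locally uniform convergence.

We now remove three subsets of $Q$, each of measure at most $\delta/5$.

- The set where $M>C/\delta$. This uses the weak maximal inequality, since the part of $\nu$ that enters $M$ on $Q$ has mass at most $C$.
- The set where the fiber has more than $k:=10(2L)^n/\delta$ points. This uses $\int_Q\#H^{-1}(y)\,dy\le(2L)^n(1+2\eta)^n\le2(2L)^n$.
- The set of points within distance $5\eta$ of $\partial Q$.

After also removing a null set, we have a Borel set $E\subset Q$ with $|E|\ge1-3\delta/5$. Fibers over $E$ lie in $Q^-$ and have at most $k$ points, and

$$
|\mu_y(\varphi)-\mu_{y'}(\varphi)|\le CL^{n-1}\delta^{-1}\operatorname{Lip}(\varphi)\|y-y'\|\qquad(y,y'\in E). \tag{9}
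$$

**Step 2: Selecting a point of each fiber.** Estimate (9) barely sees close pairs of points with opposite signs. We need a selection rule that also ignores such pairs, and we use a randomly tilted signed median. Put

$$
\beta=\frac{\delta}{5\sqrt n\,k^2},\qquad \gamma=\frac\delta{40k},\qquad \zeta=\frac{\gamma\beta}{k}.
$$

Draw $\omega\in[-1,1]^n$ and $a\in(-1,1)$ uniformly and independently. For $y\in E$, with fiber points $x_i$ and signs $s_i$, define

$$
\Phi^y_{\omega'}(t)=\sum_is_i\,|\omega'\cdot x_i-t|-at .
$$

Call $x_i$ *selected* if

$$
\Phi^y_{\omega'}(t)-\Phi^y_{\omega'}(\omega'\cdot x_i)\ge\gamma\,|t-\omega'\cdot x_i|\qquad\text{for all }t\in\mathbb R\text{ and }\|\omega'-\omega\|\le\zeta. \tag{10}
$$

We claim that, for each $y\in E$, some point is selected with probability at least $1-\delta/5$.

For a unit vector $e$, the probability that $|\omega\cdot e|<\beta$ is at most $\beta\sqrt n$. So, except with probability $k^2\beta\sqrt n/2=\delta/10$,

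$$
|\omega\cdot(x_j-x_l)|\ge\beta\|x_j-x_l\|\qquad\text{for all }j,l. \tag{11}
$$

Fix such an $\omega$, and write $t_j=\omega\cdot x_j$. Since $\sum_j s_j=1$, the piecewise linear function $\sum_js_j|t_j-t|$ has slope $-1$ near $-\infty$ and slope $1$ near $+\infty$. Hence, for every $a\in(-1,1)$, the function $\Phi^y_\omega$ attains its minimum at some $t_i$.

The values of $a$ for which $t_i$ is a minimizer form an interval $I_i$. At most $k$ such intervals cover $(-1,1)$. So, except with probability $4k\gamma=\delta/10$, some $I_i$ contains $[a-4\gamma,a+4\gamma]$. Minimality at both endpoints then gives

$$
\Phi^y_\omega(t)-\Phi^y_\omega(t_i)\ge4\gamma|t-t_i|\qquad(t\in\mathbb R). \tag{12}
$$

Now let $\|\omega'-\omega\|\le\zeta$ and $t_j'=\omega'\cdot x_j$. By (11), each ratio $(t_j'-t_l')/(t_j-t_l)$ with $j\ne l$ is within $\gamma/k$ of $1$. Let $\chi$ be the piecewise linear map with $\chi(t_j)=t_j'$ and slope $1$ on the two unbounded intervals. It is an increasing bijection of $\mathbb R$ with $|\chi'-1|\le\gamma/k$.

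The points $t_j$ and $t_j'$ are in the same order. So the slope of $\Phi^y_{\omega'}$ at $\chi(t)$ equals the slope of $\Phi^y_\omega$ at $t$, and this slope has modulus at most $k+1\le2k$. Hence $\Phi^y_{\omega'}\circ\chi-\Phi^y_\omega$ is $2\gamma$-Lipschitz. With (12), we obtain

$$
\Phi^y_{\omega'}(\chi(t))-\Phi^y_{\omega'}(t_i')\ge2\gamma|t-t_i|\ge\gamma|\chi(t)-t_i'| .
$$

This is (10), and the claim follows.

The set where $JH$ exists and is nonsingular splits into countably many Borel sets on which $H$ is injective [10, 3.2.2]. So the fiber points and their signs can be listed as Borel functions of $y$, and (10) is a Borel condition on $(y,\omega,a)$. By Fubini's theorem we can fix $(\omega,a)$ so that the set $E'\subset E$ of values with a selected point has $|E'|\ge1-4\delta/5$.

**Step 3: The selection is Lipschitz.** Let $x\ne x'$ be selected points over $y,y'\in E'$. For one choice of sign, the vector $\omega'=\omega\pm\zeta(x-x')/\|x-x'\|$ satisfies

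$$
|\omega'\cdot(x-x')|\ge\zeta\|x-x'\|.
$$

Put $t=\omega'\cdot x$, $t'=\omega'\cdot x'$, and $\varphi(z)=|\omega'\cdot z-t'|-|\omega'\cdot z-t|$. Then $\operatorname{Lip}(\varphi)\le4\sqrt n$.

Apply (10) for $y$ at $t'$ and for $y'$ at $t$, and add the two inequalities. The terms containing $a$ cancel, and (9) gives

$$
2\gamma\zeta\|x-x'\|\le2\gamma|t-t'|\le\mu_y(\varphi)-\mu_{y'}(\varphi)\le CL^{n-1}\delta^{-1}\|y-y'\| .
$$

Since $1/(\gamma\zeta)=Ck^5\delta^{-3}\le CL^{5n}\delta^{-8}$, this is the inequality in (i). Let $V\subset Q^-$ be the closure of the set of selected points. The inequality extends to $V$ by continuity, and $H(V)\supset E'$. This proves (i).

**Step 4: Proof of (ii).** The set $Q^\circ=\{y\in Q:\operatorname{dist}(y,\partial Q)>\eta\}$ is open and convex, and $Q^-\subset H^{-1}(Q^\circ)\subset Q$. For almost every $y\in Q^\circ$, all signs in $\mu_y$ are positive. They sum to one, so the fiber is a single point $g(y)$. The area formula then gives $b\,\nu(S)\le|S|$ for Borel sets $S\subset Q^\circ$.

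Apply (8) to linear functions $\varphi$. It shows that $g$ agrees almost everywhere on $Q^\circ$ with a $(2L)^{n-1}b^{-1}$-Lipschitz map $\bar g$. Since $\nu$ vanishes on null subsets of $Q^\circ$, we have $\bar g(H(x))=x$ for almost every $x$ in the open set $H^{-1}(Q^\circ)$. By continuity this holds at every such $x$, and (ii) follows. ∎

## References

[1] H. Abdelfattah, S. A. Eisa, and P. Stechlinski, "Observability and state estimation for smooth and nonsmooth differential algebraic equation systems," arXiv:2508.18476, 2025.

[2] L. Ambrosio and B. Kirchheim, "Currents in metric spaces," *Acta Math.*, vol. 185, 2000.

[3] J. Azzam and R. Schul, "Hard Sard: Quantitative implicit function and extension theorems for Lipschitz maps," *Geom. Funct. Anal.*, vol. 22, 2012.

[4] J. M. Ball, "Global invertibility of Sobolev functions and the interpenetration of matter," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 88, 1981.

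[5] R. Bellman and K. J. Åström, "On structural identifiability," *Math. Biosci.*, vol. 7, 1970.

[6] C. Budd, C. Griffith, and R. Kuske, "Dynamic tipping in the non-smooth Stommel-box model, with fast oscillatory forcing," *Physica D*, vol. 432, 2022.

[7] G. J. Butler, J. G. Timourian, and C. Viger, "The rank theorem for locally Lipschitz continuous functions," *Canad. Math. Bull.*, vol. 31, 1988.

[8] F. H. Clarke, "On the inverse function theorem," *Pacific J. Math.*, vol. 64, 1976.

[9] G. David, "Morceaux de graphes lipschitziens et intégrales singulières sur une surface," *Rev. Mat. Iberoamericana*, vol. 4, 1988.

[10] H. Federer, *Geometric Measure Theory*. Springer, 1969.

[11] I. Fonseca and W. Gangbo, *Degree Theory in Analysis and Applications*. Oxford Univ. Press, 1995.

[12] M. S. Gowda, "Inverse and implicit function theorems for H-differentiable and semismooth functions," *Optim. Methods Softw.*, vol. 19, 2004.

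[13] P. Hajłasz and S. Zimmerman, "An implicit function theorem for Lipschitz mappings into metric spaces," arXiv:1809.06829, 2018.

[14] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[15] R. L. Jerrard and H. M. Soner, "Functions of bounded higher variation," *Indiana Univ. Math. J.*, vol. 51, 2002.

[16] P. W. Jones, "Lipschitz and bi-Lipschitz functions," *Rev. Mat. Iberoamericana*, vol. 4, 1988.

[17] Y. Katznelson and K. Stromberg, "Everywhere differentiable, nowhere monotone, functions," *Amer. Math. Monthly*, vol. 81, 1974.

[18] K. A. Khan and P. I. Barton, "Generalized derivatives for solutions of parametric ordinary differential equations with non-differentiable right-hand sides," *J. Optim. Theory Appl.*, vol. 163, 2014.

[19] Yu. Nesterov, "Lexicographic differentiation of nonsmooth functions," *Math. Program.*, vol. 104, 2005.

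[20] J.-S. Pang and J. Shen, "Strongly regular differential variational systems," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[21] T. J. Rothenberg, "Identification in parametric models," *Econometrica*, vol. 39, 1971.

[22] S. Scholtes, *Introduction to Piecewise Differentiable Equations*. Springer, 2012.

[23] P. Stechlinski, S. Eisa, and H. Abdelfattah, "Identifiability and observability of nonsmooth systems via Taylor-like approximations," arXiv:2403.12930, 2024.

[24] J. D. Stigter and J. Molenaar, "A fast algorithm to assess local structural identifiability," *Automatica*, vol. 58, 2015.
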